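\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Fm}{{\bf F}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\Dm}{{\bf D}}

\begin{document}

\title{A Short Proof of the Linear Noise Rate Bound for Conditional Disclosure of Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In conditional disclosure of secrets (CDS), Alice and Bob use common noise to encode a secret, so that Carol decodes it when their inputs satisfy a public condition and learns nothing otherwise. The noise rate is the number of secret symbols per noise symbol. Li, Qin, Zhang, Fan, Chen, and Caire studied this rate for perfectly correct and secure schemes whose messages are uniform, of equal size, and each subject to a security constraint. They showed that linear schemes have noise rate at most $\frac{(\rho-1)(d-1)}{\rho d-1}$, where $\rho$ is the covering parameter of the CDS graph and $d$ is its residing unqualified path distance.

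We give a short, self-contained proof of this bound in the same model. One telescoping sum embeds the secret space into a quotient of a sum of kernels, and the bound follows by counting generators. The refined bound for linear schemes whose messages are as short as the secret follows at once. We also show, by the chain rule for entropy, that the bound $\frac{d-1}{d}$ holds for nonlinear schemes, which recovers the characterization of unit noise capacity. Finally, a scheme given by a single formula attains $\frac{d-1}{d}$ when the unqualified edges form a path through all nodes and the qualified edges form a nonempty matching.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Information-theoretic security consumes randomness, and a basic question about any secure protocol is how much of it is needed. Conditional disclosure of secrets (CDS), introduced by Gertner, Ishai, Kushilevitz, and Malkin \cite{GIKM}, is one of the smallest multi-user settings in which this question is nontrivial. Alice and Bob each hold an input, and both know a secret and a noise variable. Each sends one message to Carol. A public function of the two inputs decides whether the pair of messages must reveal the secret or be independent of it.

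An instance is described by a graph whose nodes are the possible messages. Pairs that must reveal the secret are joined by qualified edges, and pairs that must hide it are joined by unqualified edges. Li, Qin, Zhang, Fan, Chen, and Caire \cite{LQZFCC} bounded the noise size $L_Z$ in terms of the secret size $L$ and two parameters $\rho$ and $d$ of this graph. In their model every message consists of $N$ uniform symbols and lies on an unqualified edge, and at least one edge is qualified. These assumptions are in force throughout the present paper. Their main converse \cite[Theorem~2]{LQZFCC} says that every linear scheme satisfies
\begin{equation}
\frac{L_Z}{L}\;\ge\;1+\frac{1}{\rho-1}+\frac{1}{d-1}. \label{eq:main}
\end{equation}
Our purpose is to give a simpler proof of this theorem.

\subsection{Motivation}

The proof in \cite{LQZFCC} rests on a description of correctness and security by projection matrices, and on two alignment lemmas taken from \cite{LS1}. It then estimates a many-fold intersection of row spaces, constructs projections onto that intersection, and nests them inside the projections of a qualified edge. This is carried out once for $\rho$ and again for $d$, in some forty numbered formulas. A third intersection estimate treats the case $N=L$.

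We start from a more elementary question: for a given secret, which noise values make a message zero? On an unqualified edge, some noise value makes both messages zero. On a qualified edge, no noise value does so unless the secret is zero. Comparing these values along an unqualified path gives (\ref{eq:main}) directly, with no description of the decoder and no projection matrices.

\subsection{Related Work}

The cryptographic literature mostly studies how the cost of CDS grows with the input length; see \cite{GKW} for communication and \cite{HM} for randomness. Li and Sun \cite{LS1} studied rates for a fixed graph through noise and signal alignment. In \cite{LS2} they introduced $\rho$ and proved $N\ge \rho L/(\rho-1)$ for linear schemes. The bound (\ref{eq:main}) is obtained in \cite{LQZFCC} by combining this with $L\le(d-1)(L_Z-N)$, which is proved there for linear schemes. We know of no other proof of (\ref{eq:main}). Li \cite{Li} has since extended the characterization of unit noise capacity to the storage of several secrets.

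We pass through the same two intermediate inequalities as \cite{LQZFCC}, and we take from \cite{LS2} the idea of growing a connected edge cover one edge at a time. Certifying security by randomness that makes the shares vanish is standard for span programs and linear secret sharing \cite{KW,Beimel}. The simplification comes from telescoping these certificates along a path; Remark~\ref{rem:dual} gives the exact relation to the alignment argument. Our entropy proof is a quantitative form of the path argument in \cite[Lemma~5]{LS1} and \cite[Lemma~5]{LQZFCC}. The choice of generic coefficients in Section~\ref{sec:pf4} is the usual one from network coding \cite{KM}.

\subsection{Summary of Contributions}

Our theorems are numbered as in \cite{LQZFCC}, and each one implies its counterpart there.
\begin{itemize}
\item We derive the linear bound (\ref{eq:main}) from the definitions through one short lemma (Theorem~\ref{thm:main}). This is the main contribution. The entire proof is in Sections~\ref{sec:linear} and~\ref{sec:pf2}.
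\item The same lemma gives the refined bound for linear schemes with $N=L$ (Theorem~\ref{thm:Q}).
\item We prove $L/L_Z\le(d-1)/d$ for all schemes in the model, linear or not. This replaces the four lemmas used in \cite{LQZFCC} to rule out unit noise capacity (Theorem~\ref{thm:one}).
\item We show that the noise capacity is $(d-1)/d$ when the unqualified edges form a path through all nodes and the qualified edges form a matching (Theorem~\ref{thm:ach}). The linear noise capacity was found in \cite{LQZFCC} for a family of cyclic matchings.
\end{itemize}

\emph{Notation.} We write $[n]=\{1,\ldots,n\}$. Matrices are set in bold, and entropies are taken to base $p$. We use the conventions $1/\infty=0$ and $(t-1)/t=1$ for $t=\infty$.

\emph{Paper Organization.} Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. The four theorems are proved in Sections~\ref{sec:pf1}--\ref{sec:pf4}, and Section~\ref{sec:conclusion} closes the paper.

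\section{Problem Statement}
\label{sec:model}

We follow the model of \cite{LQZFCC}. The secret $S\in\F_p^{L}$, with $L\ge1$, and the noise $Z\in\F_p^{L_Z}$ are uniform and independent. A function $f$ assigns a bit to each pair $(x,y)$ in a set $\mathcal{I}\subseteq[X]\times[Y]$. On input $x$ Alice sends $A_x$, and on input $y$ Bob sends $B_y$. Every message is a function of $(S,Z)$ and is uniform on $\F_p^N$.

The bipartite graph $G_f$ has the messages as its nodes, and has an edge $\{A_x,B_y\}$ for each $(x,y)\in\mathcal{I}$. This edge is \emph{qualified} if $f(x,y)=1$ and \emph{unqualified} otherwise. A CDS scheme must satisfy
\begin{align}
&\text{[Correctness]} & H(S\mid u,v)&=0 &&\text{for each qualified edge }\{u,v\}, \label{eq:dec}\\
&\text{[Security]} & I(S;u,v)&=0 &&\text{for each unqualified edge }\{u,v\}. \label{eq:sec}
\end{align}
As in \cite{LQZFCC}, we assume that there is a qualified edge and that every node lies on an unqualified edge. (A node on no unqualified edge may send $S$ itself, and is deleted beforehand.) Thus every message $v$ is independent of $S$, and
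\begin{equation}
H(v\mid S)=H(v)=N. \label{eq:size}
\end{equation}
The \emph{noise rate} of a scheme is $R_Z=L/L_Z$. The \emph{noise capacity} $C$ is its supremum over all schemes, and the \emph{linear noise capacity} is its supremum over the linear schemes of Section~\ref{sec:linear}.

\subsection{Graph-Related Definitions}

The following notions are from \cite{LS1,LS2,LQZFCC}. A minimum over the empty set is $\infty$.

\begin{definition}[Paths and Components]
A path is \emph{unqualified} if all its edges are. The \emph{qualified components} are the connected components left when the unqualified edges are deleted from $G_f$; they may be single nodes. \emph{Unqualified components} are defined by deleting the qualified edges instead.
\end{definition}

\begin{definition}[Internal Qualified Edge and Distance]
A qualified edge $e$ is \emph{internal} if an unqualified path $P$ joins its two ends. Such a $P$ is a \emph{residing unqualified path} of $e$. The distance $d$ is the least number of edges of $P$ over all such pairs $(e,P)$.
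\end{definition}

\begin{definition}[Connected Edge Cover]
A \emph{connected edge cover} for $(e,P)$ is a connected set of qualified edges that contains $e$ and touches every node of $P$. The covering parameter $\rho$ is the least size of such a cover over all pairs $(e,P)$.
\end{definition}

\begin{definition}[Number of Components]
The parameter $Q$ is the least number of qualified components met by $P$ over all pairs $(e,P)$.
\end{definition}

The three minima may be attained by different pairs. If $d=\infty$, then $\rho=Q=\infty$.

\subsection{Linear Feasibility}
\label{sec:linear}

A scheme is \emph{linear} if, for secret $s$ and noise $z$, each message takes the value
\[
v(s,z)=\Fm_v s+\Hm_v z,\qquad \Fm_v\in\F_p^{N\times L},\quad \Hm_v\in\F_p^{N\times L_Z}.
\]
By (\ref{eq:size}), $\operatorname{rank}\Hm_v=H(v\mid S)=N$. Hence $\Hm_v$ is surjective, and its kernel $\K_v$ satisfies
\begin{equation}
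\dim\K_v=L_Z-N. \label{eq:ker}
\end{equation}
For each $s$, the solutions $z$ of $v(s,z)=0$ therefore form a coset of $\K_v$.

The input $(s,z)=(0,0)$ makes every message zero. This has two consequences.
\begin{itemize}
\item[(C)] If $\{u,v\}$ is qualified and $u(s,z)=v(s,z)=0$, then $s=0$. Indeed, by (\ref{eq:dec}) only one secret can produce the message pair $(0,0)$.
\item[(S)] If $\{u,v\}$ is unqualified, then for every $s$ there is a $z$ with $u(s,z)=v(s,z)=0$. Indeed, by (\ref{eq:sec}) the message pair $(0,0)$ has the same positive probability under every secret.
\end{itemize}

\section{Main Results}
\label{sec:results}

All statements refer to the model of Section~\ref{sec:model}. The first applies to arbitrary schemes.

\begin{theorem}\label{thm:one}
\textit{The noise capacity equals $1$ if and only if no qualified edge is internal. If some qualified edge is internal, then every scheme, linear or not, has $R_Z\le(d-1)/d$.}
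\end{theorem}

The first sentence is \cite[Theorem~1]{LQZFCC}, and the second is proved there for linear schemes only. We now state the main theorem, which is \cite[Theorem~2]{LQZFCC}.

\begin{theorem}\label{thm:main}
\textit{Every linear scheme for a CDS instance satisfies}
\[
R_Z\le
\begin{cases}
\dfrac{(\rho-1)(d-1)}{\rho d-1}, & \rho<\infty,\\[2ex]
\dfrac{d-1}{d}, & \rho=\infty.
\end{cases}
\]
\end{theorem}

The proof is in Section~\ref{sec:pf2}. The next example shows how it runs.

\begin{example}[The Six-Node Instance of \cite{LS1}]
Let the qualified edges form the path $(A_1,B_1,A_2,B_2,A_3,B_3)$. Let the unqualified edges be $\{A_3,B_1\}$ and those of the path $P=(A_2,B_3,A_1,B_2)$. The only internal edge is $\{A_2,B_2\}$, and $d=3$, $\rho=5$.

Lemma~\ref{lem:key} below says that adding the other kernels of $P$ to $\K_{A_2}+\K_{B_2}$ raises the dimension by at least $L$. Adding $\K_{B_3}$ and $\K_{A_1}$ directly raises it by at most $2(L_Z-N)$. Reaching them along qualified edges, in the order $B_1,A_1,A_3,B_3$, raises it by at most $4(N-L)$. Hence $L_Z\ge L+L/4+L/2$, that is, $R_Z\le4/7$.
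\hfill$\lozenge$
\end{example}

When $N=L$, a step along a qualified edge adds no dimension. This gives \cite[Theorem~3]{LQZFCC}.

\begin{theorem}\label{thm:Q}
\textit{Every linear scheme with $N=L$ satisfies $R_Z\le(Q-1)/Q$.}
\end{theorem}

Our last theorem describes instances on which the bound $(d-1)/d$ is attained.

\begin{theorem}\label{thm:ach}
\textit{Suppose that the unqualified edges form a simple path through all nodes and that no two qualified edges share a node. Then the noise capacity and the linear noise capacity both equal $(d-1)/d$. For every $p$, this rate is attained by a linear scheme with $N=L$.}
\end{theorem}

\begin{remark}
The instances of \cite[Theorem~4]{LQZFCC} consist of an unqualified path on $2(kd+1)$ nodes and a cyclic matching of $kd+1$ qualified edges, so they are covered by Theorem~\ref{thm:ach}.
\end{remark}

\begin{example}[Achievability for $d=3$]
Take the unqualified path $(v_1,v_2,v_3,v_4)$ and the qualified edge $\{v_1,v_4\}$. With $S=(S_1,S_2)$ and $Z=(Z_0,Z_1,Z_2)$, set
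\[
v_1=(Z_1,Z_2),\quad v_2=(Z_0,Z_2),\quad v_3=(Z_0,Z_1+S_1),\quad v_4=(Z_1+S_1,Z_2+S_2).
\]
Each interior node omits one noise symbol, and a secret symbol is added to that noise symbol in all later nodes. No unqualified edge detects the change, while $v_4-v_1=S$. The noise rate is $2/3$.
\hfill$\lozenge$
\end{example}

\section{Proof of Theorem \ref{thm:one}}
\label{sec:pf1}

Let $\{a,b\}$ be a qualified edge. Since $a$ is independent of $S$ and $(a,b)$ determines $S$,
\begin{equation}
L=I(S;b\mid a)\le H(b)=N=H(b\mid S)\le H(Z)=L_Z. \label{eq:basic}
\end{equation}
In particular, $C\le1$.

\subsection{The ``Only if'' Part}

Every unqualified edge $\{u,v\}$ satisfies $H(u,v)=H(u,v\mid S)\le L_Z$, and hence $H(v\mid u)\le L_Z-N$. Suppose that $d<\infty$, and let $(v_0,\ldots,v_d)$ be an unqualified path with $\{v_0,v_d\}$ qualified. The secret is independent of $(v_0,v_1)$ and is determined by $(v_0,v_d)$, so the chain rule gives
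\[
L=I(S;v_2,\ldots,v_d\mid v_0,v_1)\le\sum_{i=2}^{d}H(v_i\mid v_{i-1})\le(d-1)(L_Z-N).
\]
Since $N\ge L$ by (\ref{eq:basic}), we obtain $dL\le(d-1)L_Z$. Thus $C\le(d-1)/d<1$.

\subsection{The ``If'' Part}

We use the scheme of \cite{LQZFCC}, written over an extension field $\F$ of $\F_p$ that is large enough to label the unqualified components by distinct elements. Let $c_v$ be the label of the component of $v$. Take $S,Z\in\F$ and set $v=Z+c_vS$. The two ends of an unqualified edge carry the same message, which is uniform and independent of $S$. If no qualified edge is internal, then each qualified edge $\{u,v\}$ has $c_u\ne c_v$, so $u-v$ determines $S$. The noise rate is $1$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}
\label{sec:pf2}

Fix a linear scheme. For an edge $e$ or a path $P$, let $\K_e$ or $\K_P$ denote the sum of the kernels $\K_v$ over its nodes.

\begin{lemma}[Embedding of the Secret]\label{lem:key}
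\textit{For each qualified edge $e$ there is an injective linear map $\varphi:\F_p^L\to\F_p^{L_Z}/\K_e$. If $P$ is a residing unqualified path of $e$, then the image of $\varphi$ lies in $\K_P/\K_e$.}
\end{lemma}

\begin{IEEEproof}
Let $e=\{a,b\}$. Given $s$, choose $z_a$ and $z_b$ with $a(s,z_a)=0$ and $b(s,z_b)=0$, and put
\[
\varphi(s)=z_a-z_b \pmod{\K_e}.
\]
The two choices are unique modulo $\K_a$ and $\K_b$, respectively, so $\varphi$ is well defined and linear. If $\varphi(s)=0$, then $z_a-z_b=k_a+k_b$ with $k_a\in\K_a$ and $k_b\in\K_b$. The noise value $z=z_a-k_a=z_b+k_b$ then satisfies $a(s,z)=b(s,z)=0$, so $s=0$ by (C).

Now let $P=(v_0,\ldots,v_m)$ run from $a$ to $b$, and fix $s$. By (S), for each $i\in[m]$ there is a $z_i$ with $v_{i-1}(s,z_i)=v_i(s,z_i)=0$. For $i<m$, both $z_i$ and $z_{i+1}$ make $v_i$ zero, so $z_i-z_{i+1}\in\K_{v_i}$. We may take $z_a=z_1$ and $z_b=z_m$, and then
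\[
z_a-z_b=\sum_{i=1}^{m-1}(z_i-z_{i+1})\in\K_P,
\]
as required.
\end{IEEEproof}

By the lemma, $\dim\K_P-\dim\K_e\ge L$ for every pair $(e,P)$. We bound this difference from above in two ways.

\emph{Along the path.} If $d<\infty$, take $(e,P)$ attaining $d$. The space $\K_P$ is the sum of $\K_e$ and the kernels of the $d-1$ interior nodes, so (\ref{eq:ker}) gives
\begin{equation}
L\le(d-1)(L_Z-N). \label{eq:d}
\end{equation}

\emph{Along the cover.} For any qualified edge $\{u,v\}$, the injectivity in Lemma~\ref{lem:key} gives $\dim(\K_u+\K_v)\le L_Z-L$. Subtracting (\ref{eq:ker}), we get
\begin{equation}
0\le\dim(\K_u+\K_v)-\dim\K_u\le N-L. \label{eq:step}
\end{equation}
So adding $\K_v$ to a space that contains $\K_u$ takes at most $N-L$ new generators. If $\rho<\infty$, take a pair $(e,P)$ with a connected edge cover of size $\rho$. Starting from $e$, add the other $\rho-1$ edges of the cover one at a time, each sharing a node with an earlier edge, and add their kernels to $\K_e$. The final space contains $\K_P$, so
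\begin{equation}
L\le(\rho-1)(N-L). \label{eq:rho}
\end{equation}

Combining (\ref{eq:d}) and (\ref{eq:rho}), we obtain
\[
L_Z=L+(N-L)+(L_Z-N)\ge L\Big(1+\frac1{\rho-1}+\frac1{d-1}\Big).
\]
This also holds when $\rho$ or $d$ is infinite, because $N-L\ge0$ by (\ref{eq:step}) and $L_Z-N\ge0$ by (\ref{eq:ker}). The last factor equals $\frac{\rho d-1}{(\rho-1)(d-1)}$ when $\rho<\infty$, and its reciprocal is $\frac{d-1}{d}$ when $\rho=\infty$.
\hfill$\blacksquare$

\begin{remark}[Relation to Alignment]\label{rem:dual}
A sum of kernels is the annihilator of the intersection of the corresponding row spaces. Let $\alpha_e$ and $\alpha_P$ be the dimensions of these intersections for $e$ and $P$. Lemma~\ref{lem:key} then amounts to $\alpha_e\ge L$, which is the noise alignment lemma \cite[Lemma~6]{LS1}, together with $\alpha_e-\alpha_P\ge L$, which is what the projection argument of \cite{LS2,LQZFCC} yields. The single map $\varphi$ proves both from the definitions.
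\end{remark}

\section{Proof of Theorem \ref{thm:Q}}
\label{sec:pf3}

If $Q=\infty$, the claim is $L\le L_Z$, which holds by (\ref{eq:basic}). Otherwise take $(e,P)$ attaining $Q$. Since $N=L$, (\ref{eq:step}) shows that all nodes of a qualified component have the same kernel. Thus $\K_P$ is the sum of $\K_e$ and $Q-1$ further kernels, each of dimension $L_Z-L$. Lemma~\ref{lem:key} gives $L\le(Q-1)(L_Z-L)$, that is, $R_Z\le(Q-1)/Q$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ach}}
\label{sec:pf4}

Let the unqualified path be $(v_1,\ldots,v_n)$. Every qualified edge is internal, so $d$ is finite and Theorem~\ref{thm:one} supplies the converse. For achievability, let $\F$ be an extension of $\F_p$ of degree $r$ with $|\F|>nd$, and take $S\in\F^{d-1}$ and $Z\in\F^d$.

Label the qualified components by distinct elements of $\F$. If the component of $v_i$ has label $t$, put $k_i=(1,t,\ldots,t^{d-1})^{\mathsf T}$. Let $\Hm_i\in\F^{(d-1)\times d}$ be a matrix whose kernel is spanned by $k_i$, using the same matrix for nodes of the same component. For row vectors $\lambda_1,\ldots,\lambda_n\in\F^{1\times(d-1)}$ to be chosen below, define
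\[
v_i=\Hm_iW_i,\qquad\text{where}\quad W_i=Z+\sum_{j=1}^{i}k_j\lambda_jS.
\]
Each $W_i$ is uniform and independent of $S$, and each $v_i$ is uniform on $\F^{d-1}$. Over $\F_p$, the scheme is linear with $N=L=r(d-1)$ and $L_Z=rd$.

\textbf{Security.} Since $\Hm_{i+1}k_{i+1}=0$, we have $v_{i+1}=\Hm_{i+1}W_i$. So the pair $(v_i,v_{i+1})$ is a function of $W_i$ and is independent of $S$.

\textbf{Correctness.} Let $\{v_i,v_m\}$ be qualified, with $i<m$. Then $m\ge i+d$ and $\Hm_m=\Hm_i$, and
\[
v_m-v_i=\Dm S,\qquad\text{where}\quad \Dm=\sum_{j=i+1}^{m}\Hm_ik_j\lambda_j.
\]
By the definition of $d$, no qualified edge joins two of the nodes $v_i,\ldots,v_{i+d-1}$. As the qualified edges form a matching, these $d$ nodes lie in different qualified components. The Vandermonde vectors $k_i,\ldots,k_{i+d-1}$ are therefore a basis of $\F^d$, and so $\Hm_ik_{i+1},\ldots,\Hm_ik_{i+d-1}$ are a basis of $\F^{d-1}$. Hence $\Dm$ is invertible when $\lambda_{i+1},\ldots,\lambda_{i+d-1}$ are the standard unit vectors and all other $\lambda_j$ are zero.

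It follows that $\det\Dm$ is a nonzero polynomial of degree $d-1$ in the entries of $\lambda_1,\ldots,\lambda_n$. The product of these determinants over the at most $n/2$ qualified edges is a nonzero polynomial of degree less than $|\F|$. It is therefore nonzero for some choice of the $\lambda_j$ over $\F$. With this choice, every qualified edge determines $S$.
\hfill$\blacksquare$

\section{Conclusion}
\label{sec:conclusion}

The linear converse bounds of \cite{LQZFCC} all follow from one fact: the kernels along a residing unqualified path span at least $L$ more dimensions than the kernels at its two ends. The parameters $d$, $\rho$, and $Q$ arise from three ways of counting generators for this span. In the same model, the bound $(d-1)/d$ holds for nonlinear schemes as well, and it is the noise capacity of an unqualified path with a qualified matching. Our proof of (\ref{eq:rho}) uses linearity, and we do not know whether Theorem~\ref{thm:main} extends to nonlinear schemes when $\rho$ is finite.

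\end{document}
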